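# NEARLY QUADRATIC ACCELERATION OF THE SYMMETRIC METHOD OF ALTERNATING PROJECTIONS BY A RANDOMLY RELAXED LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, the line search of Gubin, Polyak, and Raik and of Gearhart and Koshy speeds up the symmetric method of alternating projections (MAP) by only a bounded factor. We multiply each of its step lengths by an independent random number, uniform on $(0,2)$. We prove that $n$ steps of the resulting method do the work of $n^2$ steps of the symmetric MAP, up to a power of a logarithm. The comparison holds in mean square, up to a constant factor and a small remainder. It is valid for every $n$, in every Hilbert space, for any number of subspaces, and with no assumption on their angles. The starting point must lie outside the first subspace, and its relative distance from that subspace enters the logarithm. In particular, polynomial orders of convergence are doubled, up to logarithms. The same theorem gives a dimension-free bound of order $n^{-2}$, up to logarithms, for the randomly relaxed steepest descent method of Raydan and Svaiter on convex quadratics, provided the initial error has a component in the top eigenspace. For the unsymmetrized MAP on three subspaces the result is false.

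## 1. Introduction

Let $M_1,\dots,M_k$ be closed subspaces of a real Hilbert space $X$, let $P_i$ be the orthogonal projection onto $M_i$, and put $M=\bigcap_1^kM_i$. The method of alternating projections (MAP) approximates $P_Mx$ by iterating $P_k\cdots P_1$. The *symmetric* MAP iterates
$$T=P_1P_2\cdots P_kP_{k-1}\cdots P_1 .$$
Both rest on the following result.

**Theorem** (von Neumann [15], Halperin [10]). *If $T$ is either of these two products, then $\|T^nx-P_Mx\|\to0$ for every $x\in X$.*

The convergence may be very slow. Gubin, Polyak, and Raik [9] and Gearhart and Koshy [7] proposed replacing $Tx$ by the point $A_T(x)$ of the line through $x$ and $Tx$ that is nearest to $P_Mx$. Bauschke, Deutsch, Hundal, and Park [4] proved that this scheme is at least as fast as the symmetric MAP, and that it can be slower than the unsymmetrized MAP. The gain is modest. If the symmetric MAP contracts the error by $c<1$, their sharp worst-case factor for the line search is $c/(2-c)$. For $c$ near $1$ this is worth about two ordinary steps. The obstruction is the zigzag described by Akaike [1].

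In this paper we study the iteration
$$x_{n+1}=x_n+\omega_n\bigl(A_T(x_n)-x_n\bigr),$$
where the $\omega_n$ are independent and uniform on $(0,2)$. It has no parameters and no memory, and it never increases the error.

We show that if $T$ is selfadjoint, nonnegative, and nonexpansive, and $x_0$ is not orthogonal to the null space of $T$, then $n$ steps match nearly $n^2$ applications of $T$ (Theorem 3.1). For the symmetric MAP the hypothesis holds whenever $x_0\notin M_1$. A rate $O(n^{-r})$ then becomes $O(n^{-2r})$, and an iteration count of order $(1-c)^{-1}$ becomes one of order $(1-c)^{-1/2}$, both up to logarithms (Corollary 3.2). Selfadjointness cannot be dropped (Example 3.9).

Speed-ups of this order are known for other methods.

- Chebyshev step lengths [18] attain them when bounds on the spectrum are given.
- Conjugate gradients attain them by using the previous search direction. They were applied to the MAP by Knyazev, Jujunashvili, and Argentati [13]. Hegland and Rieger [11] obtained the same linear rate for a Gearhart–Koshy search over all earlier iterates of the symmetric Kaczmarz method.
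- Pronzato and Zhigljavsky [16], Kalousek [12], and Altschuler and Parrilo [2] use inverse step lengths distributed by the arcsine law of an interval containing the spectrum. This gives the optimal linear rate in the limit $n\to\infty$.

Uniform random relaxation of an exact line search was introduced for steepest descent by Raydan and Svaiter [17]. They proved convergence and observed a large speed-up numerically. Corollary 3.3 gives a finite-time bound for their method whose order is optimal up to logarithms. The distinction from a limiting rate matters here. A limiting linear rate says nothing about the first $(1-c)^{-1}$ steps, and nothing at all when $c=1$.

The proof follows the spectral measure of the error, as in [1], and uses logarithmic potentials of the step lengths, as in [2, 12, 16]. A step that almost annihilates the top of the spectrum of $I-T$ is followed by a very long step; this effect is exploited deliberately in [8]. We show that random relaxation produces such steps often enough. The main ingredients are a two-step estimate (Lemmas 2.5–2.7) and a bound on the time for which any one band of the spectrum can prevent long steps (Lemma 3.8).

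## 2. The method of random relaxations

Except in Example 3.9, $T$ is selfadjoint, nonnegative, and nonexpansive. We put $M=\operatorname{Fix}T$ and $H=I-T$, and write $\mathcal N(T)$ for the null space of $T$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$, and $|\sigma|$ for the total mass of a measure $\sigma$.

**Definition 2.1.** For $x\notin M$ put $K(x)=\langle Hx,x\rangle/\|Hx\|^2$, so that $A_T(x)=x-K(x)Hx$. The **randomly relaxed algorithm** is $x_0=x$ and
$$x_{j+1}=x_j-t_jHx_j,\qquad t_j=\omega_jK_j,\qquad K_j=K(x_j),\tag{2.1.1}$$
where the $\omega_j$ are independent and uniform on $(0,2)$.

The errors $e_j=x_j-P_Mx$ lie in $M^\perp$ and satisfy
$$\|e_{j+1}\|^2=\|e_j\|^2-\omega_j(2-\omega_j)K_j\langle He_j,e_j\rangle\le\|e_j\|^2 .$$
Let $\rho_j$ be the spectral measure of $e_j$ with respect to $H$. It lives on $(0,1]$, has mass $\|e_j\|^2$, and equals $\Pi_j^2\rho_0$, where $\Pi_j(\lambda)=\prod_{i<j}(1-t_i\lambda)$. Put
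$$\sigma_j=\lambda\rho_j,\qquad \nu_j=\sigma_j/|\sigma_j|,\qquad \mu_j=\int\lambda\,d\nu_j .$$
Then $K_j=1/\mu_j\ge1$. Thus $(\rho_j)$ is a Markov chain, and its transition rule commutes with multiplication by positive scalars. By Jensen's inequality,
$$|\sigma_{j+1}|\ge(1-\omega_j)^2|\sigma_j|,\tag{2.1.2}$$
so the algorithm is almost surely defined for all $j$. We write $\mathbb E_j$ for expectation given $\omega_0,\dots,\omega_{j-1}$.

When discussing a single step we drop the index. Thus $\nu$ is a probability measure on $[0,1]$ with mean $\mu=1/K>0$, the step $t=\omega K$ is uniform on $(0,2K)$, and $\nu'$ is the normalization of $(1-t\lambda)^2\nu$, with mean $\mu'=1/K'$. For $m>0$, the variable $1-tm$ is uniform on an interval of length $2Km$. Hence
$$\mathbb E|1-tm|^{-p}\le\frac{(\mu/m)^p}{1-p}\qquad(0<p<1).\tag{2.1.3}$$

Define
$$u(y)=\int_0^1\log|1-yv|\,dv=\frac{y-1}{y}\log|y-1|-1 .$$
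We will use the following elementary facts.

- $-2\le u(y)\le\log(1+y)$, and $|u(y)|\le Cy^r$ for $\frac18\le r\le1$.
- $-u(y)\asymp y$ on $[0,1]$, $u<-1$ on $(1,2)$, and $u\ge-1$ on $[2,\infty)$.
- $yu'(y)=1+y^{-1}\log|y-1|\ge\frac12$ for $y\ge\frac32$.

The expected logarithmic growth at $\lambda$ in the present step is $U_j(\lambda)=u(2K_j\lambda)$. For the step after it we put
$$\Phi_\nu(\lambda)=\mathbb E\,u(2K'\lambda),\qquad \Phi_j=\Phi_{\nu_j}=\mathbb E_jU_{j+1}.$$

Two standard tools will be needed. The first follows from A. A. Markov's inequality for the derivative of a polynomial. If a polynomial has degree at most $n$, then its maximum modulus on a compact interval is at most twice its maximum modulus on the **grid** of $2n^2+1$ equally spaced points of that interval.

The second concerns martingale differences $\eta_1,\eta_2,\dots$. If $1<r\le2$ and $0<b_1\le b_2\le\cdots$, then
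$$\mathbb P\bigl(|\eta_1+\dots+\eta_j|\ge b_j\text{ for some }j\bigr)\le C\sum_i b_i^{-r}\,\mathbb E|\eta_i|^r .\tag{2.1.4}$$
This follows by applying the inequalities of Doob and of von Bahr and Esseen [3] to $\sum\eta_i/b_i$ and summing by parts; see also [6].

Our first lemma controls the weight of the upper part of the spectrum.

**Lemma 2.2.** *Let $0<\ell\le0.51$ and $q=\nu((\ell,1])>0$. Let $\nu^-$ and $\nu^+$ be the normalized restrictions of $\nu$ to $[0,\ell]$ and $(\ell,1]$.*

(1) *There are absolute constants $p_0,\gamma\in(0,1)$ with the following property. If $q<1$, $0.99\le m\le1$, and $Z=\int(1-t\lambda)^2d\nu^-$, then $\mathbb E\bigl(Z/(1-tm)^2\bigr)^{p_0}$ is at most $C$, and it is at most $\gamma$ when $q\le1/20$.*

(2) *Suppose that $\nu^+$ has mean at least $0.99$. Put $V=q^{-1/2}$ and $V'=\nu'((\ell,1])^{-1/2}$. Then $K\le2V^2$ and $\max\{V',\sqrt{K'}\}\le2+Y$, where $Y\ge0$ satisfies*
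$$\mathbb EY^p\le\frac{C}{1-p}(\mu+\ell)^pV^p\le\frac{C}{1-p}(1+\ell^pV^p)\qquad(0<p<1).\tag{2.2.1}$$

*Proof.* (1) Let $\mu^-$ be the mean of $\nu^-$. Then
$$\mu^2\,\mathbb EZ=\mu^2-2\mu\mu^-+\tfrac43\int\lambda^2d\nu^-\le(\mu-\mu^-)^2+\mu^-(0.68-\mu^-)\le q^2+0.34^2 .$$
Put $r=2p_0/(1-p_0)$. By Hölder's inequality and (2.1.3), the expectation in question is at most
$$\bigl[(q^2+0.34^2)\,m^{-2}(1-r)^{-2/r}\bigr]^{p_0}.$$
As $p_0\to0$ we have $(1-r)^{-2/r}\to e^2$. Since $(0.05^2+0.34^2)e^2/0.99^2<0.9$, any sufficiently small $p_0$ will do.

(2) The first claim follows from $\mu\ge0.99q$. Let $m=\int\lambda^2d\nu^+/\int\lambda\,d\nu^+$, which lies in $[0.99,1]$. By Jensen's inequality, both $V'^{-2}$ and $\mu'$ are at least
$$\int_{(\ell,1]}\lambda\,d\nu'\ge\frac{0.99\,q(1-tm)^2}{q(1+t)^2+(1+t\ell)^2}.$$
Since $t\le1.02(1+|1-tm|)$, we may take $Y=4V(\ell+|1-tm|^{-1})$. Now use (2.1.3) and $\mu\le V^{-2}+\ell$. □

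Next we show that an atom at $1$ keeps its weight and suppresses its neighbors.

**Lemma 2.3.** *Let $\frac12<\lambda_1\le0.51$, $\nu_0\{1\}\ge\theta>0$, $n\in\mathbb N$, $0<\varepsilon\le\frac12$, and $L_0=\log(8n/(\theta\varepsilon))$. With probability at least $1-\varepsilon$, for all $j\le n$ and $h\ge0$,*
$$\nu_j([\lambda_1,1-h])\le e^{CL_0-chj}\,\nu_j\{1\}\qquad\text{and}\qquad\nu_j\{1\}\ge e^{-CL_0}.\tag{2.3.1}$$
*Here the constants depend only on $\lambda_1$.*

*Proof.* Let $\lambda=1-h\in[\lambda_1,1)$ and $Y=\log|(1-t\lambda)/(1-t)|$. Then
$$\mathbb EY=u(2K\lambda)-u(2K)\le-ch .$$
Indeed, if $2K\lambda\ge\frac32$ this follows from the bound on $yu'(y)$. Otherwise $2K\lambda\in[2\lambda_1,\frac32]$, so $u(2K\lambda)\le-1-c$, while $u(2K)\ge-1$.

We also have $\mathbb E[Y^2e^{|Y|/2}]\le Ch$. To see this, note that $t$ has density at most $\frac12$, and consider three ranges.

- For $t\ge4$ we have $|Y|\le Ch$.
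- For $t<4$ and $|t-1|\ge8h$ we have $|Y|\le8h/|t-1|$.
- For $t=1+hv$ with $|v|<8$ we have $Y=\log|(1-\lambda v)/v|$ and $dt=h\,dv$.

Each range contributes at most $Ch$. Hence $\mathbb Ee^{\beta Y}\le1-ch$ for a small $\beta>0$ depending only on $\lambda_1$, and so
$$\mathbb E\,|\Pi_j(\lambda)/\Pi_j(1)|^\beta\le e^{-c(1-\lambda)j}.$$
Apply Chebyshev's inequality, for each $j\le n$, at the grid points of each interval $[\lambda_1,1-i/n]$. There are at most $Cn^4$ cases. With probability at least $1-\varepsilon/2$ we obtain $|\Pi_j(\lambda)/\Pi_j(1)|\le e^{CL_0-c(1-\lambda)j}$ on $[\lambda_1,1]$ for all $j\le n$. This gives the first inequality.

Let $R_j=\nu_j((0,\lambda_1])/\nu_j\{1\}$. As long as the first inequality holds, $\nu_j((\lambda_1,1])>1/20$ implies $R_j\le e^{CL_0}$. Up to its first failure, Lemma 2.2(1) with $m=1$ therefore gives
$$\mathbb E_jR_{j+1}^{p_0}\le\gamma R_j^{p_0}+e^{CL_0}.$$
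Also $R_0\le1/\theta$. So $R_j^{p_0}$ has expectation at most $e^{CL_0}$ on the event that no failure occurs before time $j$. Chebyshev's inequality and a union bound give the second inequality. □

The growth of $\Pi_j$ on an interval is governed by the functions $\Phi_i$.

**Lemma 2.4.** *Let $I\subset(0,b]$ be a compact interval, where $b\le1$. Let $n\in\mathbb N$, $0<\beta\le\frac1{10}$, and $\frac34\le p<1$. Put*
$$v_i=b^{p/2}\bigl(K_i^{p/2}+\mathbb E_iK_{i+1}^{p/2}\bigr).$$
*There is a random variable $B\ge0$ with $\mathbb P(B>y)\le3n^2e^{-y}$ such that, for all $j\le n$,*
$$\sup_I\log|\Pi_j|\le\sup_I\sum_{i<j}\Phi_i+C\beta\sum_{i<j}v_i+\frac B\beta+\log K_0+4 .$$

*Proof.* Fix $\lambda\in I$. Put $\xi_i=\log|1-t_i\lambda|$ and $Y_i=\xi_i+U_{i+1}(\lambda)$, so that $\mathbb E_iY_i=U_i(\lambda)+\Phi_i(\lambda)$. The function $\phi(y)=y^2e^{|y|/5}$ is convex, and
$$\int_0^1\phi(\log|1-yv|)\,dv\le C\min\{y^2,y^{1/4}\}\le Cy^{p/2}.$$
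By Jensen's inequality,
$$\mathbb E_i\bigl[Y_i^2e^{|Y_i|/10}\bigr]\le4\,\mathbb E_i[\phi(\xi_i)+\phi(\xi_{i+1})]\le Cv_i .$$
Hence $\mathbb E_ie^{\beta Y_i}\le\exp(\beta\,\mathbb E_iY_i+C\beta^2v_i)$. It follows that the exponential of
$$\beta\Bigl(\log|\Pi_j|+U_j-U_0-\sum_{i<j}\Phi_i\Bigr)(\lambda)-C\beta^2\sum_{i<j}v_i$$
is a supermartingale with initial value $1$. Let $B$ be the maximum of the displayed quantity over $j\le n$ and over the grid of $I$. The maximal inequality gives the tail bound. Finally, use $U_j\ge-2$ and $U_0\le\log(3K_0)$. □

We turn to the sign of $\Phi_\nu$. First suppose that $\nu$ has two atoms, at $a\in[0,1)$ and at $1$, with weights in the ratio $1:s^2$. Then
$$\mu'=\frac{a+y^2}{1+y^2},\qquad y=\frac{s(1-t)}{1-ta},\qquad\frac1y=\frac as+\frac1{y_0},$$
where $y_0=s(1-t)/(1-a)$ is uniform on $[-y_2,y_1]$, with
$$y_1=\frac s{1-a},\qquad y_2=\frac{s(2K-1)}{1-a}\ge y_1 .$$
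By Fubini's theorem,
$$\Phi_\nu(\lambda)=\frac1{2\lambda}\int_0^{2\lambda}W(z)\,dz,\qquad W(z):=\mathbb E\log|1-zK'| .\tag{2.4.1}$$
For $a\le z<1$, put $w=\sqrt{(z-a)/(1-z)}$. Then
$$W(z)=\log(1-z)-N+J,\tag{2.4.2}$$
where $N=\mathbb E\log(1+a/y^2)$ and $J=\mathbb E\log|1-w^2/y^2|$.

Let $\psi(v)=(1+v)\log|1+v|-v$. Direct integration gives
$$\mathbb E\log\Bigl|1-\frac v{y_0}\Bigr|=\frac{v\log(y_2/y_1)+y_1\psi(-v/y_1)+y_2\psi(v/y_2)}{y_1+y_2}.\tag{2.4.3}$$
We have $|\psi(v)|\le Cv^2$, and
$$\psi(v)\le\tfrac12v^2\quad(v\ge0),\qquad\psi(v)\le1.14\,v^2\quad(v\le0).\tag{2.4.4}$$
For $v\ge-1$ this follows from $\psi(v)=v^2\int_0^1\frac{1-r}{1+rv}\,dr$. For $v=-1-r$ with $r>0$ it follows from $-r\log r\le e^{-2}+r$.

**Lemma 2.5.** *There is an absolute constant $c_0>0$ such that, for every probability measure $\nu$ on $(0,1]$ and all $\lambda,\lambda'\in(0,c_0\mu]$ with $\lambda'\le2\lambda$,*
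$$-C\le\Phi_\nu(\lambda)\le-c\lambda\qquad\text{and}\qquad|\Phi_\nu(\lambda')|\le C|\Phi_\nu(\lambda)| .$$

*Proof.* If $\nu$ is a point mass, then $\Phi_\nu(\lambda)=u(2\lambda/\mu)$ and the result is clear. Otherwise, note that $\Phi_\nu$ depends only on the moments of $\nu$ of order at most three. We may therefore replace $\nu$ by its two-point Gauss quadrature, whose nodes lie in $(0,1]$. After dividing the spectral variable by the larger node, we are in the situation above with $a>0$.

Put $\Psi(z)=z+\min\{z,a\}\,\mathbb EK'$. This function is concave and increasing and vanishes at $0$. Also $z\le\Psi(z)\le2$ on $[0,1]$, because $1\le K'\le1/a$. By (2.4.1), it suffices to prove that $-W(z)\asymp\Psi(z)$ for $0<z\le2c_0\mu$.

If $z\le a/2$, this is immediate from $zK'\le\frac12$. So assume $z>a/2$. Since $\mu\le\min\{1,a+s^2\}$, for small $c_0$ we have
$$a\le5c_0\min\{1,s^2\},\qquad h:=a/s\le5c_0 .$$

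**Claim 1.** $a+N\asymp a\,\mathbb EK'$.

In one direction, $aK'\le a+\log(1+a/y^2)$. In the other,
$$N\le2ah^2+\mathbb E\log(1+2a/y_0^2)\le2a+\frac{C\sqrt a}{y_1+y_2}.$$
The event $|y_0|\le\sqrt a$ has probability $2\sqrt a/(y_1+y_2)$. On it $|y|\le2\sqrt a$, so $aK'\ge\frac15$. This proves the claim.

The function $W$ decreases on $[0,a]$, and $W(a)=\log(1-a)-N$. So Claim 1 settles the range $a/2<z\le a$.

**Claim 2.** *If $z>a$, then $-Cw^2\le J\le0.9w^2$.*

With $w_\pm=\pm w/(1\mp wh)$, we have
$$1-\frac{w^2}{y^2}=(1-w^2h^2)\Bigl(1-\frac{w_+}{y_0}\Bigr)\Bigl(1-\frac{w_-}{y_0}\Bigr).$$
Apply (2.4.3) to the last two factors. The two linear terms have a nonnegative sum, which is at most
$$\frac{w_++w_-}{y_1}\le\frac{3w^2a}{s^2}\le15c_0w^2 .$$
Moreover,
$$y_1y_2\ge\frac{s^2(2+s^2-a)}{a+s^2}\ge2-Cc_0 .$$
Since $w_+$ and $w_-$ have opposite signs, (2.4.4) bounds the sum of the four terms containing $\psi$ by
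$$1.64\,\frac{w_+^2}{y_1y_2}\le(0.82+Cc_0)w^2 .$$
That sum is also at least $-Cw^2$. The claim follows when $c_0$ is small.

For $z>a$, the two claims and (2.4.2) give $-W(z)\asymp z+N\asymp\Psi(z)$. □

**Lemma 2.6.** *If $\nu$ is supported on $\{0,1\}$ and $\mu>0$, then $\Phi_\nu(\lambda)\le-c\lambda$ for $0<\lambda\le\frac12$.*

*Proof.* If $\nu\{1\}=1$, then $\Phi_\nu(\lambda)=u(2\lambda)$ and we are done. Otherwise $a=0$, $y_1=s$, and $y_2=s+2/s$. Hence
$$y_1y_2\ge2,\qquad y_1+y_2\ge4,\qquad y_2\ge2\sqrt2>e,\qquad y_2(y_1+y_2)\ge6+4\sqrt2 .$$
Put $\chi(v)=\psi(v)+\psi(-v)=\int_0^1\log|1-v^2/r^2|\,dr$. By (2.4.2) and (2.4.3),
$$W(z)=\frac{y_1\chi(w/y_1)+y_2\chi(w/y_2)}{y_1+y_2}-\log(1+w^2),\qquad w^2=\frac z{1-z}.$$
We use four bounds for $v\ge0$.

(a) $\chi(v)\le1.39v^2$ if $v\le1$. Indeed, $\chi$ is a power series in $v^2$ with nonnegative coefficients, and $\chi(1)=\log4$.

(b) $\chi(v)\le1.53v^2$. For $v\ge1$, use $\psi(v)\le\psi(1)v^2$ and (2.4.4).

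(c) $\chi(v)\le1.763v$. The derivative of $\chi(v)/v$ is $-v^{-2}\log|1-v^2|$, so the maximum is attained at $\sqrt2$ and equals $2\log(1+\sqrt2)$.

(d) $\chi(v)\le\log(1+e^2v^2)$. For $v\le1$ this follows from (a). For $v\ge1$ the integral formula gives $\chi(v)\le2\log v+2$.

If $w\le0.7$, then (b) gives $W\le0.765w^2-\log(1+w^2)\le-0.04w^2$.

If $0.7\le w\le2.8$, then (c) and (a) give
$$W\le g(w):=0.441w+0.12w^2-\log(1+w^2).$$
The function $g$ is negative in this range. On $[0.7,1]$ this holds because $\log(1+w^2)\ge0.569w$ there. On $[1,2.8]$ it holds because $g$ is convex there and negative at both ends. Also,
$$\int_{1/2}^{4/5}g(w)\,dz=0.441\bigl(\arctan2-\tfrac\pi4+\tfrac1{10}\bigr)+0.12\bigl(\log\tfrac52-\tfrac3{10}\bigr)+\int_{1/5}^{1/2}\log r\,dr<-0.064 .$$

Finally, (d) gives $W\le2y_1\log^+(e/y_1)/(y_1+y_2)\le\frac12$. The range $w\ge2.8$ has length $1/8.84$ in the variable $z$, so it contributes less than $0.057$ to the integral of $W$.

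Together these bounds give $\int_0^{z_1}W(z)\,dz\le-cz_1^2$ for all $0<z_1\le1$, uniformly in $s$. □

**Lemma 2.7.** *There are absolute constants $c_1,C_1>0$ such that, for each $\eta>0$, there exist $\lambda_1\in(\frac12,0.51]$ and $\zeta\in(0,0.01]$ with the following property. Let $0<\ell\le\zeta$, and let $\nu$ be a probability measure on $(0,1]$ whose normalized restriction to $(\ell,1]$ exists and has mean at least $1-\zeta$. Put $V=\nu((\ell,1])^{-1/2}$. Then*
$$\Phi_\nu(\lambda)\le-c_1\lambda+\bigl(\eta\lambda+C_1\lambda^{3/8}\ell^{3/4}\bigr)V^{3/4}\qquad(0<\lambda\le\lambda_1).\tag{2.7.1}$$

*Proof.* Choose $c_1$ so that Lemmas 2.5 and 2.6 give the bound $-2c_1\lambda$. Let $\lambda_2\le1/16$ be small, depending on $\eta$.

*Case 1: $\lambda\le\lambda_2$.* By Lemma 2.5 we may assume $\mu<\lambda/c_0$. Then $V^2\ge c/\lambda$, so $c_1\lambda\le C\lambda^{11/8}V^{3/4}$. If $u(2K'\lambda)>0$, then $K'\ge16$, and so $\sqrt{K'}\le2Y$ in Lemma 2.2(2). Hence
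$$\Phi_\nu(\lambda)\le C\lambda^{3/8}\,\mathbb EY^{3/4}\le C\bigl(\lambda^{9/8}+\lambda^{3/8}\ell^{3/4}\bigr)V^{3/4}.$$
This gives (2.7.1) when $\lambda_2$ is small enough.

*Case 2: $\lambda>\lambda_2$.* By Lemma 2.2(2) and Jensen's inequality, $\Phi_\nu(\lambda)\le C\log(2V)$. Thus (2.7.1) holds when $V$ exceeds some $R=R(\eta)$.

For $V\le R$ we use compactness. The map $(\nu,\lambda)\mapsto\Phi_\nu(\lambda)$ is continuous for the weak topology wherever $\mu>0$. Indeed, the integrand converges for almost every $\omega$. It is uniformly integrable by (2.1.3), since
$$K'\le\frac{(1+t)^2}{\mu(1-tm)^2},\qquad m=\frac1\mu\int\lambda^2d\nu\ge\mu .$$
If no choice of $\zeta$ and $\lambda_1$ worked, we could let $\zeta\to0$ and $\lambda_1\to\frac12$. In the limit we would obtain $\lambda\in[\lambda_2,\frac12]$ and a measure $\nu$ on $\{0,1\}$ with $\nu\{1\}\ge R^{-2}$ and $\Phi_\nu(\lambda)\ge-c_1\lambda$. This contradicts Lemma 2.6. □

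## 3. Acceleration

For $x\notin M$, define
$$\theta=\theta(x):=\frac{\|P_{\mathcal N(T)}x\|^2}{\|x-P_Mx\|^2}=\frac{\rho_0\{1\}}{|\rho_0|}.$$

**Theorem 3.1.** *There is an absolute constant $C_*$ with the following property. Let $T$ be selfadjoint, nonnegative, and nonexpansive, let $x\notin M$ satisfy $\theta>0$, and let $(x_j)$ be given by* (2.1.1). *Let $n\in\mathbb N$, $0<\varepsilon\le\frac12$, and $L_0=\log(8n/(\theta\varepsilon))$. Then there is an event $\Omega$ of probability at least $1-\varepsilon$ such that, for every $\delta\in(0,1]$,*
$$\mathbb E\bigl[\|x_n-P_Mx\|^2\,1_\Omega\bigr]\le2\rho_0((0,\delta])+2\exp\Bigl(-\frac{n\sqrt\delta}{L_0^{C_*}}\Bigr)\|x-P_Mx\|^2 .\tag{3.1.1}$$
*In particular, for every $N\in\mathbb N$,*
$$\mathbb E\|x_n-P_Mx\|^2\le8\|T^Nx-P_Mx\|^2+\Bigl[\varepsilon+2\exp\Bigl(-\frac n{\sqrt{2N}\,L_0^{C_*}}\Bigr)\Bigr]\|x-P_Mx\|^2 .\tag{3.1.2}$$

The quantity in brackets is at most $2\varepsilon$ whenever $2N\le n^2/L_0^{2C_*+2}$. We give two consequences before the proof. As in [4], put $c(T)=\|TP_{M^\perp}\|$.

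**Corollary 3.2.** *Let $T=P_1P_2\cdots P_kP_{k-1}\cdots P_1$ and $x\notin M_1$. Then $\theta\ge d(x,M_1)^2/d(x,M)^2>0$, and the following hold.*

(1) *If $c(T)<1$, then for each $n$ and $\varepsilon$ as above, with probability at least $1-2\varepsilon$,*
$$\|x_n-P_Mx\|^2\le\frac2\varepsilon\exp\Bigl(-\frac{n\sqrt{1-c(T)}}{L_0^{C_*}}\Bigr)\|x-P_Mx\|^2 .$$

(2) *If $\|T^nx-P_Mx\|=O(n^{-r})$ for some $r>0$, then almost surely*
$$\|x_n-P_Mx\|=O\bigl(n^{-2r}(\log n)^{Cr+1}\bigr).$$

*Proof.* The bound on $\theta$ holds because $M_1^\perp\subset\mathcal N(T)$. For (1), let $\delta\uparrow1-c(T)$ in (3.1.1) and use Chebyshev's inequality.

For (2), take $\varepsilon=n^{-4r}$ and $N=\lfloor n^2/(2L_0^{2C_*+2})\rfloor$ for large $n$. This gives $\mathbb E\|e_n\|^2=O(n^{-4r}(\log n)^{2Cr})$. Apply the Borel–Cantelli lemma along the powers of $2$, and recall that $\|e_n\|$ is nonincreasing. □

**Corollary 3.3.** *Let $f(z)=\frac12\langle Qz,z\rangle-\langle b,z\rangle$ be a convex quadratic on $\mathbb R^d$ with a minimizer $z^*$. Let*
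$$z_{j+1}=z_j-\omega_j\frac{\|g_j\|^2}{\langle Qg_j,g_j\rangle}\,g_j,\qquad g_j=\nabla f(z_j).$$
*Suppose that the top eigenspace of $Q$ carries a fraction $\theta>0$ of $f(z_0)-f(z^*)$. Then, for $n\ge2$,*
$$\mathbb Ef(z_n)-f(z^*)\le\Bigl(\log\frac{8n}\theta\Bigr)^{C}\,\frac{\|Q\|\,\|z_0-z^*\|^2}{n^2}.$$

*Proof.* The vectors $x_j=Q^{1/2}(z_j-z^*)$ satisfy (2.1.1) with $H=Q/\|Q\|$. Also $P_Mx_0=0$, $\|x_j\|^2=2(f(z_j)-f(z^*))$, and
$$\rho_0((0,\delta])\le\delta\|Q\|\,\|z_0-z^*\|^2 .$$
Take $\varepsilon=n^{-2}$ and $\sqrt\delta=L_0^{C_*+1}/n$ in (3.1.1). If this $\delta$ exceeds $1$, the result follows from monotonicity. □

**Remarks.** (1) The hypothesis $\theta>0$ can always be arranged. Run the algorithm for $T\oplus0$ on $X\oplus\mathbb R$, starting from $(x,\|x\|)$. This costs one scalar and gives $\theta\ge\frac12$, with initial error at most $\sqrt2\|x\|$. The algorithm of [4] begins by applying $T$ once. We omit that step, since it would remove the component in $\mathcal N(T)$.

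(2) For two subspaces, $T^N=P_1(P_2P_1)^N$. So (3.1.2) also holds with the error of the ordinary MAP on the right.

(3) In unrestricted dimension, no method that stays in the Krylov spaces of $Q$ can improve the order $n^{-2}$ in Corollary 3.3; see [14]. On the other hand, our exponent $C_*$ is very large. The theorem identifies the order of convergence, but it is not a useful numerical estimate.

We now fix the constants for the proof, in the following order. All of them are absolute.

By (2.2.1), there is $C_0$ such that, in Lemma 2.2(2),
$$\mathbb EV'^p\le\tfrac12V^p+C_0\qquad(p=\tfrac34\text{ and }p=\tfrac9{10})\tag{3.3.1}$$
whenever $\ell$ is small enough. Put $C_2=2C_0+4$. Let $\lambda_1$ and $\zeta$ be given by Lemma 2.7 with $\eta=c_1/(4C_2)$.

Choose $\ell_0\le\zeta$ so that (3.3.1) holds for all $\ell\le\ell_0$ and $2C_1C_2\ell_0^{1/8}\le c_1/4$. Then choose $\ell_*\le\ell_0/8$ so that
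$$|u(2K\lambda)|\le\frac{c_1\ell_0}{16C_2}V^{3/4}\qquad\text{whenever }\lambda\le\ell_*\text{ and }K\le2V^2.\tag{3.3.2}$$

A small constant $\delta_0$ will be chosen last. Until the proof of Theorem 3.1, $\delta$ and $L$ are parameters with $e^{-L}\le\delta\le\delta_0$. In particular, $L$ may be assumed large.

**Definition 3.4.** For a state $\rho$ of the chain, put $q=\nu((\lambda_1,1])$. We call $\rho$ **slow** if
$$|\rho|\le1,\qquad\rho((\delta,1])\ge\tfrac14,\tag{3.4.1}$$
and
$$q\ge e^{-L},\qquad\int_{(\lambda_1,1]}(1-\lambda)^2\,d\nu\le\delta q.\tag{3.4.2}$$
Let $\tau$ be the first $j$ for which $\rho_j$ is not slow.

A slow state satisfies $|\sigma|\ge\delta/4\ge e^{-2L}$, and the normalized restriction of $\nu$ to $(\lambda_1,1]$ has mean at least $1-\sqrt\delta$. The main step is to show that the chain cannot remain slow for long.

**Proposition 3.5.** *If $\rho_0$ is slow, then $\mathbb P(\tau\le5L^{300}\delta^{-1/2})\ge c$.*

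The proof requires three lemmas. The first shows that both ends of the spectrum often carry substantial weight. Call a state, or the time at which it occurs, **balanced** if $q\ge q_*$ and $\nu((0,\ell_*])\ge\frac1{12}$.

**Lemma 3.6.** *The absolute constant $q_*>0$ can be chosen so that the following holds. If $\rho_0$ is slow, $\tau'\le\tau$ is a stopping time, and $L^2\le n\le e^L$, then*
$$\mathbb E\,\#\{j\text{ balanced}:n\le j<\min(2n,\tau')\}\ge cn\,\mathbb P(\tau'\ge2n)-CL .$$

*Proof.* Let $h=\ell_*/12$ and $F=\int(\lambda+h)^{-1}d\sigma$, so that $|\sigma|/2\le F\le1$. Expanding $(1-t\lambda)^2$ gives
$$F'-F\le2thF-t(2-\omega)|\sigma| .$$
Hence $\mathbb E\log(F'/F)\le\log(1+2K)\le\log(5/q)$. If $\nu((0,\ell_*])<\frac1{12}$, then $hF\le|\sigma|/6$, and the same inequality gives $\mathbb E\log(F'/F)\le-2hK\le-2h$.

Let $R=((1-q)/q)^{p_0}$. In a slow state, Lemma 2.2(1) and Jensen's inequality on $(\lambda_1,1]$ give $\mathbb ER'\le\gamma R+C_3$ for a constant $C_3$. In particular, $\mathbb E[R_n;n<\tau]\le\gamma^ne^L+C\le C$.

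Put $\Lambda=\log F+hR/C_3$. Its expected increment in a slow state is at most
$$\mathbb E\log(F'/F)-h(1-\gamma)R/C_3+h .$$
If $q_*$ is small enough, this is at most $-h$ in every slow state that is not balanced. In a balanced slow state it is at most $C$.

Sum these increments over $n\le j<\min(2n,\tau')$. By (2.1.2), the terminal value of $\Lambda$ is at least $-3L+2\min_{j<2n}\log|1-\omega_j|$. So the expected total increment is at least $-CL$, and the lemma follows. □

The second lemma shows that the middle of the spectrum, once its weight is small, has a good chance of dying out. Arguments of this type are familiar from the theory of stochastic persistence [5]. For $j\ge1$ put
$$\ell_j=\ell_0\min\{1,(L^2/j)^{1/4}\}.$$
From now on, $\tau'$ denotes the smaller of $\tau$ and the first $j\ge0$ at which the following inequality fails:
$$\nu_j((\ell_j,\lambda_1])\le\begin{cases}\zeta q_j/2&\text{if }j\le L^2,\\ \delta q_j&\text{if }j>L^2.\end{cases}\tag{3.6.1}$$
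For $j<\tau'$, Lemmas 2.2(2) and 2.7 apply with $\ell=\ell_j$. We write $V_j=\nu_j((\ell_j,1])^{-1/2}$. Since $\ell_{j+1}\le\ell_j$, the bounds for $V'$ hold for $V_{j+1}$.

**Lemma 3.7.** *There is an absolute constant $r_*>0$ such that $\mathbb P(\tau'<\tau)\le\frac12$ whenever $\rho_0$ is slow and*
$$q_0\ge2^{-13}q_*,\qquad\sigma_0((\ell_0,\lambda_1])<r_*\,\sigma_0((0,\ell_*]).\tag{3.7.1}$$

*Proof.* No constant below depends on $r_*$. We establish three claims, each holding with probability at least $0.9$. The second and third are understood to hold on the event of the first.

**Claim 1.** *For a constant $J_0$, we have $\sum_{i\le j}V_i^{3/4}\le C_2(j+J_0)$ for all $j\le\tau'$.*

By (3.3.1), the martingale differences
$$\bigl(V_{i+1}^{3/4}-\mathbb E_iV_{i+1}^{3/4}\bigr)1_{\{i<\tau'\}}$$
have uniformly bounded moments of order $6/5$. By (2.1.4), if $J_0\ge V_0^{3/4}$ is a large enough constant, then with probability at least $0.9$ their $j$th partial sum is at most $j+J_0$ for every $j$. Summing (3.3.1) gives the claim.

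**Claim 2.** *For $1\le j\le\tau'$, we have $\log|\Pi_j|\le C-c_1\ell_jj/4$ on $[\ell_j,\lambda_1]$.*

Claim 1 and summation by parts give
$$\sum_{i<j}\ell_i^{3/4}V_i^{3/4}\le C_2\bigl(J_0+2j\ell_j^{3/4}\bigr).$$
For $\lambda\ge\ell_j$ we have $\lambda^{3/8}\ell_j^{3/4}\le\ell_0^{1/8}\lambda$. So (2.7.1) and the choice of $\eta$ and $\ell_0$ give
$$\sum_{i<j}\Phi_i(\lambda)\le C-c_1\lambda j/2 .$$
For each $j$, apply Lemma 2.4 with $n=j$, $p=\frac34$, and $\beta=1/(10\sqrt j)$. Here $v_i\le CV_i^{3/4}$. With probability at least $0.9$, the corresponding variables $B$ are all at most $C\log(2j)$. Therefore
$$\log|\Pi_j|\le Cj^{2/3}-c_1\ell_jj/2\quad\text{on }[\ell_j,\lambda_1].$$
The claim follows since $\ell_jj\ge\ell_0j^{3/4}$.

**Claim 3.** *For $j\le\tau'$, we have $|\sigma_j|\ge\sigma_0((0,\ell_*])\exp(-C-c_1\ell_0j/4)$.*

Let $\pi$ be the normalized restriction of $\sigma_0$ to $(0,\ell_*]$. By Jensen's inequality,
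$$\log\frac{|\sigma_j|}{\sigma_0((0,\ell_*])}\ge2\sum_{i<j}\int\log|1-t_i\lambda|\,d\pi .$$
By (3.3.2) and Claim 1, the conditional means on the right add up to at least $-c_1\ell_0(j+J_0)/8$. The conditional variances are bounded, because the variance of $\log|1-y\omega|$ is bounded uniformly in $y$. By (2.1.4), with probability at least $0.9$ the martingale part is at least $-Cj^{3/4}$ for all $j$. This proves the claim.

Suppose that all three claims hold and that $j=\tau'<\tau$. If $j\le L^2$, then
$$V_j^2\,\nu_j((\ell_0,\lambda_1])\le Cr_*(j+J_0)^{8/3}e^{-c_1\ell_0j/4}\le\zeta/4,$$
provided $r_*$ is small enough. This implies (3.6.1). If $j>L^2$, then $\ell_jj\ge\ell_0L^2$. Since $\rho_j$ is slow, Claim 2 gives
$$\sigma_j((\ell_j,\lambda_1])\le e^{-4L}\le\delta\,\sigma_j((\lambda_1,1]),$$
which is again (3.6.1). In both cases the definition of $\tau'$ is contradicted. □

It remains to treat the part of the spectrum below $\ell_j$. There the random fluctuations can exceed the drift, so a band that has become negligible may return. We show that each band is the highest relevant one for only a small fraction of the time.

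**Lemma 3.8.** *If $\rho_0$ is slow and $n=\lceil L^{300}\delta^{-1/2}\rceil$, then $\mathbb P(\tau'\ge2n)\le\frac14$.*

*Proof.* Put $\ell=\ell_n\le L^{-74}$ and $p=1-1/L$. Write $\sum^*$ for summation over $n\le j<\min(2n,\tau')$.

For $n/2\le j<\tau'$ we have $V_j\le e^L$, and (2.2.1) gives $\mathbb E_jV_{j+1}^p\le\frac12V_j^p+CL$. Hence
$$\mathbb E\sum\nolimits^*V_j^p\le CLn .\tag{3.8.1}$$

A *band* is an interval $I=(\alpha,2\alpha]$ with $\alpha=2^i\delta<\ell$ for some integer $i\ge0$. There are at most $2L$ bands, and they cover $(\delta,\ell]$. Fix a band with $\sigma_0(I)>0$. Let $\pi_j$ be the normalized restriction of $\sigma_j$ to $I$, and put
$$G_j=\sigma_j(I)^{1/L}\le1,\qquad D=n\sqrt\alpha\ge L^{300}.$$
Let $d_j=-\Phi_j(\alpha)$ if $\mu_j\ge\alpha^{1/4}$, and $d_j=0$ otherwise. By Lemma 2.5, $0\le d_j\le C$.

**Claim 1.** *With $r_j=CL^{-6}\sqrt\alpha\,V_j^p$, for $n\le j<\tau'$ we have*
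$$\sup_I\Phi_j\le-cd_j+r_j,\qquad\mathbb E_j\Bigl[G_{j+1}\int U_{j+1}\,d\pi_{j+1}\Bigr]\ge-CG_jd_j-r_j .$$

Since $\alpha\ge e^{-L}$, we have $\alpha^{p/2}\le2\sqrt\alpha$. Also $1\le2\mu_jV_j^2$. So Lemma 2.2(2) gives
$$\mathbb E_j\sup_I|U_{j+1}|\le C\sqrt\alpha\;\mathbb E_jK_{j+1}^{p/2}\le CL\sqrt\alpha\,\bigl(\mu_j^{p/2}+\ell^p\bigr)V_j^p .\tag{3.8.2}$$
If $\mu_j<\alpha^{1/4}$, the right side is at most $r_j$, and both inequalities follow.

If $\mu_j\ge\alpha^{1/4}$, Lemma 2.5 gives $-\Phi_j\asymp d_j$ on $I$. Moreover, $t_j\lambda\le4\alpha^{3/4}$ on $I$. So the measure $G_{j+1}\pi_{j+1}$ has density $1+O(\alpha^{3/4})$ with respect to $G_j\pi_j$. By (3.8.2), replacing the first measure by the second changes the conditional expectation by at most $r_j$. This proves the claim.

**Claim 2.** $\mathbb E\sum^*(G_jd_j+r_j)\le CL^{-5}D$.

For the $r_j$ this is (3.8.1). Apply Lemma 2.4 to the closure of $I$, starting at time $n$, with $\beta=L^{-7}$. In the range of summation, $v_j\le CL\sqrt\alpha\,V_j^p$ and $\log K_n\le CL$. By Claim 1,
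$$\tfrac12\log\sigma_j(I)\le\Gamma-c\sum_{n\le i<j}d_i$$
throughout that range, where
$$\Gamma=CL+\sum\nolimits^*r_j+CL^{-7}\sum\nolimits^*v_j+L^7B .$$
Since $\mathbb EB\le CL$, we have $\mathbb E\Gamma\le CL^{-5}D$.

In the sum $\sum^*G_jd_j$, the terms with $c\sum_{n\le i<j}d_i\le\Gamma$ contribute at most $C(\Gamma+1)$. After these terms, $G_j$ is bounded by a function that decays exponentially in $\sum d_i$, at rate $2c/L$. So the remaining terms contribute at most $CL$. This proves the claim.

**Claim 3.** $\mathbb E\sum^*G_{j+1}1_{\{\mu_{j+1}\le128\alpha\}}\le CL^{-4}D$.

Write $G_{i+1}=G_ie^{\Delta/L}$, where $\Delta=\log\int(1-t_i\lambda)^2d\pi_i$. Jensen's inequality gives $\mathbb E_i\Delta\ge2\int U_i\,d\pi_i$.

If $\mu_i\le128\alpha$, then $t_i\alpha\in[\frac1{128},\frac1{64}]\cup[3,\infty)$ with probability at least $c$. On that event $|\Delta|\ge1/64$. The function $e^y-1-y$ is nonnegative, and it is at least $cL^{-2}$ when $|y|\ge1/(64L)$. Hence
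$$\mathbb E_iG_{i+1}-G_i\ge\frac2L\,G_i\int U_i\,d\pi_i+\frac c{L^2}\,G_i1_{\{\mu_i\le128\alpha\}} .$$
Take $i=j+1$, apply $\sum^*$, and take expectations. The left side telescopes to at most $1$. Claims 1 and 2 now give Claim 3.

To finish, let $j$ be a balanced time in the range of summation. By (3.6.1), $\nu_j((0,\ell])\ge1/13$. Since $\sigma_j((0,\ell])\le\ell$, we get $|\sigma_j|\le13\ell$. Therefore
$$\rho_j((\ell,1])\le(\delta/\ell+2)|\sigma_j|\le\tfrac18 .$$
By (3.4.1), $\rho_j((\delta,\ell])\ge\frac18$. So some band satisfies $\sigma_j(I)\ge e^{-5L}$. Assign $j$ to the highest such band $I=(\alpha,2\alpha]$. By (3.6.1) and $|\sigma_j|\ge e^{-2L}$, we then have $\nu_j((2\alpha,\lambda_1])\le2\delta$.

The event $|t_j-1|\le\sqrt\alpha$ has conditional probability $\mu_j\sqrt\alpha\ge c\sqrt\alpha$. On this event, splitting the integral at $2\alpha$ and $\lambda_1$ and using (3.4.2),
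$$\int\lambda(1-t_j\lambda)^2d\nu_j\le2\alpha+2\delta+2(\delta+\alpha)\le8\alpha .$$
Also $\int(1-t_j\lambda)^2d\nu_j\ge1/16$, because $j$ is balanced. Thus $\mu_{j+1}\le128\alpha$, and moreover $G_{j+1}\ge e^{-6}$.

By Claim 3, the expected number of times assigned to $I$ is at most $CL^{-4}D/\sqrt\alpha=CL^{-4}n$. Summing over the bands, the expected number of balanced times in the range is at most $CL^{-3}n$. Lemma 3.6 now gives $\mathbb P(\tau'\ge2n)\le CL^{-3}\le\frac14$. □

*Proof of Proposition 3.5.* By Lemmas 3.7 and 3.8, a chain started from a slow state satisfying (3.7.1) ceases to be slow within $3L^{300}\delta^{-1/2}$ steps with probability at least $\frac14$.

By Lemma 3.6 with $n=\lceil L^2\rceil$, a chain started from any slow state has probability at least $c$ of becoming balanced, or ceasing to be slow, within $2n$ steps. By the strong Markov property, it remains to pass from a balanced slow state $\rho_0$ to (3.7.1) in a bounded number of steps, with probability at least $c$.

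Fix an integer $m\ge6$ with $12e^{-\ell_0m}<r_*$, and require $\delta_0\le1/(2m^2)$. Consider the event that $t_0,\dots,t_{m-1}\in[2-1/m,2]$. Such steps do not increase $|\sigma|$. By (3.4.2), the interval $[1-1/m,1]$ has $\nu_0$-measure at least $q_*/2$, and on it $|1-t_j\lambda|\ge1-3/m$. Hence, as long as the steps lie in the prescribed interval,
$$q_j\ge\tfrac12(1-3/m)^{2m}q_*\ge2^{-13}q_* .$$
Each step therefore lies in that interval with conditional probability $\mu_j/(2m)\ge c$, and so the whole event has probability at least $c$. On this event,
$$\sigma_m((\ell_0,\lambda_1])\le e^{-2\ell_0m}|\sigma_0|,\qquad\sigma_m((0,\ell_*])\ge\tfrac1{12}(1-2\ell_*)^{2m}|\sigma_0|\ge\tfrac1{12}e^{-\ell_0m}|\sigma_0| .$$
So (3.7.1) holds at time $m$. If the chain has ceased to be slow by then, there is nothing more to prove. □

*Proof of Theorem 3.1.* Normalize so that $|\rho_0|=1$. Since $\nu_0\{1\}\ge\theta$, we may let $\Omega$ be the event of Lemma 2.3. We may assume $\delta\ge n^{-2}$, since otherwise the right side of (3.1.1) exceeds $1$.

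Let $\tau_1$ be the first $j$ with $\rho_j((0,\delta])\ge|\rho_j|/2$. For $j<\tau_1$,
$$K_j\le\|e_j\|/\|He_j\|\le\sqrt2/\delta .$$
Hence, for $\lambda\le\delta$,
$$\mathbb E_j(1-t_j\lambda)^2=1-2K_j\lambda+\tfrac43K_j^2\lambda^2\le1 .$$
Thus $\rho_j((0,\delta])$, stopped at $\tau_1$, is a supermartingale. Since $|\rho_j|$ is nonincreasing,
$$\mathbb E\bigl[|\rho_n|;\ \tau_1\le n\bigr]\le2\rho_0((0,\delta]).\tag{3.1.3}$$

Now use Definition 3.4 with $\delta'=\min\{\delta,\delta_0\}$ in place of $\delta$, and with $L$ a large constant multiple of $L_0$. Take $h=\sqrt{\delta'}/2$ in (2.3.1). It follows that, on $\Omega$, condition (3.4.2) holds for $n_1\le j\le n$, where $n_1=\lceil CL_0/\sqrt\delta\,\rceil$.

Let $\tau_2$ be the smaller of $\tau_1$ and the first $j\ge n_1$ at which (3.4.2) fails. Then
$$\Omega\cap\{\tau_1>n\}\subset\{\tau_2>n\}.$$

Let $m=\lceil5L^{300}/\sqrt{\delta'}\,\rceil$, and suppose that $n_1\le j<\tau_2$. Then $\rho_j/|\rho_j|$ is slow. By Proposition 3.5, with conditional probability at least $c$ there is $i\in(j,j+m]$ at which either (3.4.2) fails or $\rho_i((\delta,1])<|\rho_j|/4$. In either case, $\tau_2\le i$ or $|\rho_i|\le|\rho_j|/2$. Therefore
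$$\mathbb E\bigl[|\rho_{j+m}|;\ \tau_2>j+m\bigr]\le(1-c/2)\,\mathbb E\bigl[|\rho_j|;\ \tau_2>j\bigr].$$
Iterating, we obtain
$$\mathbb E\bigl[|\rho_n|;\ \tau_2>n\bigr]\le2\exp\bigl(-n\sqrt\delta/L_0^{C_*}\bigr)$$
for a large enough $C_*$. Here constant factors are absorbed into the exponent, which is possible because $L_0>2$. Together with (3.1.3), this proves (3.1.1).

Finally, take $\delta=1/(2N)$. On $(0,\delta]$ we have $(1-\lambda)^{2N}\ge\frac14$, so $\rho_0((0,\delta])\le4\|T^Nx-P_Mx\|^2$. The complement of $\Omega$ contributes at most $\varepsilon$. This proves (3.1.2). □

The next example shows that, without symmetrization, the gain can be limited to a bounded factor even for three subspaces.

**Example 3.9.** Regard $X=\mathbb R^2\oplus\mathbb C^3$ as a real Hilbert space, and let $f_1,f_2$ be the standard basis of $\mathbb R^2$. Choose unit vectors $v_1,v_2,v_3\in\mathbb C^3$ with complex inner products
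$$\langle v_3,v_1\rangle=\langle v_1,v_2\rangle=\tfrac12,\qquad\langle v_2,v_3\rangle=\tfrac i2 .$$
They exist because this Gram matrix is diagonally dominant. For $0<\delta\le1/(8\pi)$, put
$$M_1=\mathbb Rf_1\oplus\mathbb Cv_1,\quad M_2=\mathbb R\bigl(\sqrt{1-\delta}\,f_1+\sqrt\delta\,f_2\bigr)\oplus\mathbb Cv_2,\quad M_3=\mathbb Rf_1\oplus\mathbb Cv_3 .$$
Then $M=\{0\}$, and $T=P_3P_2P_1$ satisfies
$$Tf_1=(1-\delta)f_1,\qquad Tf_2=0,\qquad Tv_3=\tfrac i8v_3 .$$
Let $x=f_1+f_2+v_3$. Then $\theta\ge\frac13$, and $\|T^Nx\|\le\sqrt2(1-\delta)^N$ for $N\ge1$.

Write the iterates (2.1.1) as $x_j=a_jf_1+b_jf_2+z_jv_3$. A step of length $t$ multiplies the three coefficients by $1-t\delta$, $1-t$, and $1-t+it/8$. Hence $|b_j|\le|z_j|$. Put $w_j=\delta a_j^2/|z_j|^2$. From
$$K_j=\frac{\delta a_j^2+b_j^2+|z_j|^2}{\delta^2a_j^2+b_j^2+\frac{65}{64}|z_j|^2}$$
we get $K_j\le\min\{1/\delta,\,w_j+1\}$ and $w_j/K_j\le\delta w_j+3$. Therefore
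$$\mathbb E_jw_{j+1}\le\frac{w_j}{2K_j}\int_{-\infty}^\infty\frac{dt}{(1-t)^2+t^2/64}\le4\pi(\delta w_j+3).$$
By induction, $\mathbb Ew_j\le24\pi$, and so $\mathbb Et_j\le77$. Since $|a_n|\ge1-\delta\sum_{j<n}t_j$, we conclude that
$$\mathbb E\|x_n\|\ge1-77\,\delta n .$$
Thus the randomly relaxed algorithm, like the MAP, needs on the order of $1/\delta$ steps. Letting $\delta\to0$ shows that (3.1.2) fails for products of three projections, whatever the value of $C_*$.

**Open Problem.** The hypothesis $\theta>0$ was used only in Lemma 2.3, to make the top of the spectrum of the error narrow. For selfadjoint $T$ as in Theorem 3.1, does (3.1.2) hold for every $x$, with $L_0=\log(8n/\varepsilon)$ and without the extra coordinate of Remark (1)? We also do not know the smallest admissible power of the logarithm.

## References

1. H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. **11** (1959), 1–16.
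2. J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790.
3. B. von Bahr and C.-G. Esseen, *Inequalities for the rth absolute moment of a sum of random variables, $1\le r\le2$*, Ann. Math. Statist. **36** (1965), 299–303.
4. H. H. Bauschke, F. Deutsch, H. Hundal, and S.-H. Park, *Accelerating the convergence of the method of alternating projections*, Trans. Amer. Math. Soc. **355** (2003), 3433–3461.
5. M. Benaïm, *Stochastic persistence*, arXiv:1806.08450.
6. Y. S. Chow, *A martingale inequality and the law of large numbers*, Proc. Amer. Math. Soc. **11** (1960), 107–111.
7. W. B. Gearhart and M. Koshy, *Acceleration schemes for the method of alternating projections*, J. Comput. Appl. Math. **26** (1989), 235–249.
8. C. C. Gonzaga and R. M. Schneider, *On the steepest descent algorithm for quadratic functions*, Comput. Optim. Appl. **63** (2016), 523–542.
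9. L. G. Gubin, B. T. Polyak, and E. V. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys. **7**(6) (1967), 1–24.
10. I. Halperin, *The product of projection operators*, Acta Sci. Math. (Szeged) **23** (1962), 96–99.
11. M. Hegland and J. Rieger, *Generalized Gearhart-Koshy acceleration is a Krylov subspace method*, arXiv:2311.18305.
12. Z. Kalousek, *Steepest descent method with random step lengths*, Found. Comput. Math. **17** (2017), 359–422.
13. A. Knyazev, A. Jujunashvili, and M. Argentati, *Angles between infinite dimensional subspaces with applications to the Rayleigh-Ritz and alternating projectors methods*, J. Funct. Anal. **259** (2010), 1323–1345.
14. A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity **8** (1992), 153–175.
15. J. von Neumann, *Functional Operators. II*, Princeton University Press, Princeton, NJ, 1950.
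16. L. Pronzato and A. Zhigljavsky, *Gradient algorithms for quadratic optimization with fast convergence rates*, Comput. Optim. Appl. **50** (2011), 597–617.
17. M. Raydan and B. F. Svaiter, *Relaxed steepest descent and Cauchy-Barzilai-Borwein method*, Comput. Optim. Appl. **21** (2002), 155–167.
18. D. Young, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. and Phys. **32** (1953), 243–255.
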